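# A SHORT CONVERGENCE ANALYSIS OF STEEPEST DESCENT AND ASCENT FOR THE SYMMETRIC EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neymeyr, Ovtchinnikov and Zhou have estimated the Ritz value and the Ritz vector produced by one step of steepest descent/ascent for the Rayleigh quotient. Their theorem covers the Euclidean gradient for a symmetric matrix $A$ and the $A$-gradient for a positive definite $A$. The initial Rayleigh quotient may lie strictly between any two consecutive eigenvalues. A short, self-contained proof of the whole theorem is given, including the sharpness of the Ritz value estimates. These estimates follow from one inequality between weighted sums. The Ritz vector estimates follow from Pythagoras' theorem in the search plane. No worst-case vector has to be located, and no reduction to three dimensions is needed.

**Key words.** Steepest descent/ascent, Rayleigh quotient, Ritz value, Ritz vector, sharp convergence estimate.

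## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be a symmetric matrix with the eigenvalues $\lambda_1\le\dots\le\lambda_n$. The extreme eigenvalues are the minimum and the maximum of the Rayleigh quotient

$$\rho(x)=(x,Ax)/(x,x),\qquad x\ne0 .$$

A *gradient iteration* approximates one of them by an exact line search along $\nabla\rho(x)$, which is a multiple of $Ax-\rho(x)x$. For positive definite $A$ one can also search along the *$A$-gradient* $A^{-1}\nabla\rho(x)$. The new iterate $x'$ is then a Ritz vector of $A$ in

$$\operatorname{span}\{x,Ax\}\qquad\text{or}\qquad\operatorname{span}\{x,A^{-1}x\}.$$

*Steepest descent* selects the smaller Ritz value and *steepest ascent* the larger one.

The convergence theory begins with Kantorovich [3] and with Hestenes and Karush [2]. For $\rho(x)$ between an extreme eigenvalue and its neighbor, Knyazev [4, §§1.1–1.3] obtains the sharp Ritz value estimate by comparison with an optimally shifted power step; see also [5]. This comparison does not control the angle between $x'$ and the eigenvector. The angle estimate is due to Knyazev and Skorokhodov, see [4, Thm. 1.3.1] and [7]. It required a separate analysis in the space spanned by $x$, $Ax$ and the eigenvector.

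Neymeyr, Ovtchinnikov and Zhou [9, Thm. 4.1] treat all eigenvalue intervals and both gradients. They differentiate along a level set of $\rho$ to place the worst case in a three-dimensional invariant subspace, and there they optimize over the tangents to an ellipse. Their Ritz vector estimates use a second three-dimensional reduction. For the $A$-gradient they also use $A$-angles and a transformation by $A^{1/2}$. Later work extends the estimates to preconditioned steepest descent [8] and to restarted Krylov subspace iterations [10, 12].

The aim here is a simpler proof of Theorem 4.1 of [9]; the estimates themselves are not new. We compare $x'$ with two explicit vectors of the search plane. Both vectors have been used before, and the simplification lies in how the comparisons are proved.

For the Ritz value we take the optimally shifted power step, as in [4]. The required bound for a power step on an arbitrary eigenvalue interval is attributed in [1] to Knyazev [4, 5]. It is proved in [6] by a gradient flow and in [1, §3] by Lagrange multipliers, in both cases through a reduction to two dimensions. As we recall it, the analysis in [11] instead splits $x$ into its components below and above $\rho(x)$, and then combines an auxiliary vector, monotonicity arguments and a two-dimensional identity. Lemma 2.1 uses the same splitting but reaches the bound in a single inequality.

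For the Ritz vector we take the power step shifted by $\lambda_n$. In three dimensions this comparison occurs in the proof of [9, Lemma 3.1], where it is read off the ellipse. Lemma 3.1 below proves it directly in $\mathbb R^n$, for every plane of the form $\operatorname{span}\{z,Az\}$. This is the main simplification. It removes the dimension reduction and the ellipse, and it treats both gradients at once.

Section 2 contains the lemma for the Ritz values and Section 3 the lemma for the Ritz vectors. Section 4 states and proves the theorem. None of the cited results is used in the proofs.

## 2. Damping of eigenvector components

We work in an orthonormal eigenbasis $e_1,\dots,e_n$, so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and write $x_j=(x,e_j)$. Multiple eigenvalues are allowed. As in [9], a pencil $(A,M)$ with positive definite $M$ takes this form in an $M$-orthonormal eigenbasis. Let

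$$\Delta_{k,l}(\theta):=\frac{\theta-\lambda_k}{\lambda_l-\theta}.$$

**Lemma 2.1.** *Let $\lambda_i<\theta\le\lambda=\rho(x)<\lambda_{i+1}$. Let $y$ have the components $y_j=p_jx_j$, where $|p_j|\ge1$ for $j\le i$ and $|p_j|\le\sigma$ for $j>i$. If $(y,(A-\theta I)y)\ge0$, then*

$$\frac{\Delta_{i,i+1}(\theta)}{\Delta_{i,i+1}(\lambda)}\le\sigma^2 .$$

*Proof.* Put $w_j=|\lambda_j-\lambda|\,x_j^2$. The equation $\rho(x)=\lambda$ says that $\sum_{j\le i}w_j=\sum_{j>i}w_j=:W$, and $W>0$ because $x\neq0$. The function

$$h(t)=\frac{t-\theta}{t-\lambda}=1+\frac{\lambda-\theta}{t-\lambda}$$

is positive and non-increasing on each of the intervals $(-\infty,\lambda_i]$ and $[\lambda_{i+1},\infty)$. Hence

$$0\le(y,(A-\theta I)y)=\sum_{j>i}p_j^2h(\lambda_j)w_j-\sum_{j\le i}p_j^2h(\lambda_j)w_j\le\bigl(\sigma^2h(\lambda_{i+1})-h(\lambda_i)\bigr)W .$$

This is the assertion, since $h(\lambda_i)/h(\lambda_{i+1})=\Delta_{i,i+1}(\theta)/\Delta_{i,i+1}(\lambda)$. $\square$

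## 3. An angle comparison

Angles lie in $[0,\pi/2]$, so that $\cos\angle(x,e_1)=|x_1|/\|x\|$. The Ritz pairs of $A$ in a subspace $\mathcal V$ are the eigenpairs of the symmetric operator $PA|_{\mathcal V}$, where $P$ is the orthogonal projection onto $\mathcal V$. The extreme Ritz values are the extreme values of $\rho$ on $\mathcal V$. In particular they lie in $[\lambda_1,\lambda_n]$.

**Lemma 3.1.** *Let $\mathcal V=\operatorname{span}\{z,Az\}$ be two-dimensional, and let $x'$ be a Ritz vector for the smaller Ritz value of $A$ in $\mathcal V$. Then*

$$\angle(x',e_1)\le\angle\bigl((\lambda_nI-A)z,\,e_1\bigr).$$

*Proof.* Since $PAz=Az$ is not a multiple of $z$, the vector $z$ is not a Ritz vector. So there are two distinct Ritz values $\theta<\eta$, and their orthogonal Ritz vectors $u,v\ne0$ can be scaled such that

$$z=u+v,\qquad Az=PAz=\theta u+\eta v .$$

The first component of the second equation reads $\lambda_1(u_1+v_1)=\theta u_1+\eta v_1$. Therefore

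$$v_1=-t\,u_1\qquad\text{and}\qquad(\lambda_nI-A)z=(\lambda_n-\theta)(u+sv),$$

where

$$t=\frac{\theta-\lambda_1}{\eta-\lambda_1}\in[0,1),\qquad s=\frac{\lambda_n-\eta}{\lambda_n-\theta}\in[0,1).$$

Now $|u_1+sv_1|=(1-st)|u_1|\le|u_1|$, whereas $\|u+sv\|\ge\|u\|$ by orthogonality. Thus $\cos\angle(u+sv,e_1)\le\cos\angle(u,e_1)$, and $x'$ is a multiple of $u$. $\square$

## 4. Convergence estimates for steepest descent and ascent

The following is Theorem 4.1 of [9], with its eight constants collected in a table.

**Theorem 4.1.** *Let $x\in\mathbb R^n\setminus\{0\}$ with $\lambda=\rho(x)\in(\lambda_i,\lambda_{i+1})$ for some $i\in\{1,\dots,n-1\}$. Consider one of the following cases.*

1. ***Euclidean gradient:*** *$\mathcal V=\operatorname{span}\{x,Ax\}$.*
2. ***$A$-gradient:*** *$A$ is positive definite and $\mathcal V=\operatorname{span}\{x,A^{-1}x\}$.*

*Define $\kappa$ and $\hat\kappa$ as follows.*

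| | $\kappa$ | $\hat\kappa$ |
|---|---|---|
| Case 1, descent | $\dfrac{\lambda_n-\lambda_{i+1}}{\lambda_n-\lambda_i}$ | $\dfrac{\lambda_n-\lambda_2}{\lambda_n-\lambda_1}$ |
| Case 1, ascent | $\dfrac{\lambda_i-\lambda_1}{\lambda_{i+1}-\lambda_1}$ | $\dfrac{\lambda_{n-1}-\lambda_1}{\lambda_n-\lambda_1}$ |
| Case 2, descent | $\dfrac{\lambda_i(\lambda_n-\lambda_{i+1})}{\lambda_{i+1}(\lambda_n-\lambda_i)}$ | $\dfrac{\lambda_1(\lambda_n-\lambda_2)}{\lambda_2(\lambda_n-\lambda_1)}$ |
| Case 2, ascent | $\dfrac{\lambda_{i+1}(\lambda_i-\lambda_1)}{\lambda_i(\lambda_{i+1}-\lambda_1)}$ | $\dfrac{\lambda_n(\lambda_{n-1}-\lambda_1)}{\lambda_{n-1}(\lambda_n-\lambda_1)}$ |

***Steepest descent.*** *Let $\lambda'$ be the smaller Ritz value of $A$ in $\mathcal V$, with Ritz vector $x'$. Then $\lambda'\le\lambda_i$ or*

$$0<\frac{\Delta_{i,i+1}(\lambda')}{\Delta_{i,i+1}(\lambda)}\le\Bigl(\frac{\kappa}{2-\kappa}\Bigr)^2. \tag{4.1}$$

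*For suitable $x\in\operatorname{span}\{e_i,e_{i+1},e_n\}$ with $\lambda\to\lambda_i$ the ratio tends to this bound. If $0<\tan\angle(x,e_1)<\infty$, then*

$$\tan\angle(x',e_1)\le\hat\kappa\,\tan\angle(x,e_1). \tag{4.2}$$

***Steepest ascent.*** *Let $\lambda'$ be the larger Ritz value of $A$ in $\mathcal V$, with Ritz vector $x'$. Then $\lambda'\ge\lambda_{i+1}$ or*

$$0<\frac{\Delta_{i+1,i}(\lambda')}{\Delta_{i+1,i}(\lambda)}\le\Bigl(\frac{\kappa}{2-\kappa}\Bigr)^2 .$$

*For suitable $x\in\operatorname{span}\{e_1,e_i,e_{i+1}\}$ with $\lambda\to\lambda_{i+1}$ the ratio tends to this bound. If $0<\tan\angle(x,e_n)<\infty$, then*

$$\tan\angle(x',e_n)\le\hat\kappa\,\tan\angle(x,e_n).$$

*Proof.* We treat steepest descent in both cases together. In case 2 we also admit a negative definite $A$, so that steepest ascent will follow by a change of sign. Put

$$\begin{aligned}
\varphi(t)&=\lambda_n-t, & z&=x &&\text{in case 1},\\
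\varphi(t)&=1/t-1/\lambda_n, & z&=(\lambda_nA)^{-1}x &&\text{in case 2}.
\end{aligned}$$

In either case $\varphi$ decreases strictly on $[\lambda_1,\lambda_n]$ to $\varphi(\lambda_n)=0$, and

$$\kappa=\frac{\varphi(\lambda_{i+1})}{\varphi(\lambda_i)},\qquad\hat\kappa=\frac{\varphi(\lambda_2)}{\varphi(\lambda_1)},\qquad\varphi(A)x=(\lambda_nI-A)z .$$

Moreover $\mathcal V=\operatorname{span}\{z,Az\}=\operatorname{span}\{x,\varphi(A)x\}$. This space is two-dimensional because $x$ is not an eigenvector.

**Descent: Ritz vector.** If $x_1\neq0$, then Lemma 3.1 gives (4.2):

$$\tan^2\angle(x',e_1)\le\tan^2\angle(\varphi(A)x,e_1)=\frac{\sum_{j\ge2}\varphi(\lambda_j)^2x_j^2}{\varphi(\lambda_1)^2x_1^2}\le\hat\kappa^2\tan^2\angle(x,e_1).$$

**Descent: Ritz value.** Let $\sigma=\kappa/(2-\kappa)\in[0,1)$ and

$$p(t)=\frac{2\varphi(t)-\varphi(\lambda_{i+1})}{2\varphi(\lambda_i)-\varphi(\lambda_{i+1})},\qquad y=p(A)x ,$$

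so that $\mathcal V=\operatorname{span}\{x,y\}$. The function $p$ decreases on $[\lambda_1,\lambda_n]$, and

$$p(\lambda_i)=1,\qquad p(\lambda_{i+1})=\sigma,\qquad p(\lambda_n)=-\sigma . \tag{4.3}$$

Thus $p(\lambda_j)\ge1$ for $j\le i$ and $|p(\lambda_j)|\le\sigma$ for $j>i$. Since $\lambda'$ is the minimum of $\rho$ on $\mathcal V$, we have $\lambda'\le\lambda$ and $(y,(A-\lambda'I)y)\ge0$. If $\lambda'>\lambda_i$, then the ratio in (4.1) is positive, and Lemma 2.1 with $\theta=\lambda'$ bounds it by $\sigma^2$.

**Descent: sharpness.** If $\sigma=0$ and $x\in\operatorname{span}\{e_i,e_{i+1},e_n\}$, then $y=x_ie_i\ne0$. Hence $\lambda'=\lambda_i$, and both the ratio and the bound vanish.

Let $\sigma>0$. For $\theta\in(\lambda_i,\lambda_{i+1})$ choose $x\in\operatorname{span}\{e_i,e_{i+1},e_n\}$ with

$$x_i^2=\frac{2\sigma^2}{\theta-\lambda_i},\qquad x_{i+1}^2=\frac{1+\sigma}{\lambda_{i+1}-\theta},\qquad x_n^2=\frac{1-\sigma}{\lambda_n-\theta}.$$

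By (4.3),

$$\begin{aligned}
(y,(A-\theta I)y)&=-2\sigma^2+\sigma^2(1+\sigma)+\sigma^2(1-\sigma)=0,\\
(x,(A-\theta I)y)&=-2\sigma^2+\sigma(1+\sigma)-\sigma(1-\sigma)=0,\\
(x,(A-\theta I)x)&=2-2\sigma^2>0 .
\end{aligned}$$

So the quadratic form of $A-\theta I$ is nonnegative on $\mathcal V$ and vanishes at $y\ne0$, which means that $\lambda'=\theta$. The last equation reads $(\lambda-\theta)\|x\|^2=2-2\sigma^2$, while $(\theta-\lambda_i)\|x\|^2\to2\sigma^2$ as $\theta\to\lambda_i$. Consequently

$$\frac{\lambda'-\lambda_i}{\lambda-\lambda_i}\to\sigma^2 .$$

In particular $\lambda$ tends to $\lambda_i$ from above. Then $(\lambda_{i+1}-\lambda)/(\lambda_{i+1}-\lambda')\to1$, and the ratio in (4.1) tends to $\sigma^2$.

**Ascent.** Replacing $A$ by $-A$ preserves $\mathcal V$ and turns ascent into descent. In the statements just proved it replaces

$$(\lambda_1,\lambda_2,\lambda_i,\lambda_{i+1},\lambda_n,\lambda,\lambda')\quad\text{by}\quad-(\lambda_n,\lambda_{n-1},\lambda_{i+1},\lambda_i,\lambda_1,\lambda,\lambda')$$

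and $(e_1,e_i,e_{i+1},e_n)$ by $(e_n,e_{i+1},e_i,e_1)$. This changes $\Delta_{i,i+1}$ into $\Delta_{i+1,i}$ and each descent row of the table into the ascent row below it. $\square$

## 5. Conclusion

All estimates of [9, Thm. 4.1] follow from two elementary observations. First, the weights $|\lambda_j-\lambda|x_j^2$ have the same total below and above $\lambda=\rho(x)$, which gives the Ritz value estimates. Second, passing from the lower Ritz vector to the shifted power step can only lengthen the vector and shrink its first component, which gives the Ritz vector estimates.

The four iterations differ only in the function $\varphi$ and in the sign of $A$, and multiple eigenvalues need no separate argument. A three-dimensional invariant subspace appears only in the explicit example for sharpness. The proof uses that the search plane is a Krylov subspace of $A$, so it makes no statement on general preconditioners, for which see [8].

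## REFERENCES

[1] M.E. Argentati, A.V. Knyazev, K. Neymeyr, E.E. Ovtchinnikov, and M. Zhou. Convergence theory for preconditioned eigenvalue solvers in a nutshell. *Found. Comput. Math.*, 17:713–727, 2017. arXiv:1412.5005.

[2] M.R. Hestenes and W. Karush. A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix. *J. Res. Nat. Bureau Standards*, 47:45–61, 1951.

[3] L.V. Kantorovich. *Functional analysis and applied mathematics.* National Bureau of Standards, Los Angeles, 1952.

[4] A.V. Knyazev. *Computation of eigenvalues and eigenvectors in mesh problems: algorithms and error estimates.* Dept. of Numerical Mathematics, USSR Academy of Sciences, Moscow, 1986. With a supplement written jointly with A.L. Skorokhodov. English translation: arXiv:2612.00465, 2026.

[5] A.V. Knyazev. Convergence rate estimates for iterative methods for a mesh symmetric eigenvalue problem. *Russian J. Numer. Anal. Math. Modelling*, 2:371–396, 1987.

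[6] A.V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[7] A.V. Knyazev and A.L. Skorokhodov. On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem. *Linear Algebra Appl.*, 154–156:245–257, 1991.

[8] K. Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. *SIAM J. Numer. Anal.*, 50:3188–3207, 2012.

[9] K. Neymeyr, E. Ovtchinnikov, and M. Zhou. Convergence analysis of gradient iterations for the symmetric eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 32:443–456, 2011.

[10] K. Neymeyr and M. Zhou. Convergence analysis of restarted Krylov subspace eigensolvers. *SIAM J. Matrix Anal. Appl.*, 37:955–975, 2016.

[11] M. Zhou, Z. Bai, Y. Cai, and K. Neymeyr. Convergence analysis of a block preconditioned steepest descent eigensolver with implicit deflation. *Numer. Linear Algebra Appl.*, 30, 2023.

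[12] M. Zhou and K. Neymeyr. Sharp Ritz value estimates for restarted Krylov subspace iterations. *Electron. Trans. Numer. Anal.*, 46:424–446, 2017.
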